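# EFFICIENT ESTIMATION OF WEAK EFFECTS IN BINARY REGRESSION WITH ARBITRARY KNOWN MEASUREMENT ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A binary response has success probability $F(\alpha+\beta X)$. The scalar predictor $X$ has an unknown law with finite positive variance, and is observed with an independent additive error whose law is known. Stefanski and Carroll (1991) constructed an efficient test of $\beta=0$. We determine how far from zero efficient inference remains possible. In logistic regression, for every error law, the slope can be estimated as well as if the law of $X$ were known, uniformly over $|\beta|\le b_n$, whenever $b_n\log\log n\to0$. For the probit and Cauchy links, $\log\log n$ is replaced by $(\log n)^{1/2}$ and $\log n$. None of these ranges can be enlarged: on a larger range, some error law rules out uniform root-$n$ consistency. For the logistic link and a class of polynomially tailed errors whose characteristic function is nonzero exactly on $(-t_0,t_0)$, we find the exact information at slopes $c/\log\log n$. It is positive for $c<\pi t_0$ and zero for $c>\pi t_0$.

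*Key Words and Phrases:* Adaptive estimation, Corrected scores, Deconvolution, Errors-in-variables, Local asymptotic minimax bounds, Logistic regression.

*AMS subject classifications.* Primary 62J12; secondary 62G20, 62C20.

*Abbreviated title:* Efficient Estimation of Weak Effects.

## 1. INTRODUCTION

We observe $n$ independent copies of $(Y,W)$, where $Y$ is binary and

$$P(Y=1\mid X)=F(\alpha+\beta X),\qquad W=X+Z. \tag{1.1}$$

The error $Z$ is independent of $(X,Y)$ and has known characteristic function $\phi$. The law $G$ of $X$ is unknown, with $0<Var(X)<\infty$. The link $F:\mathbb R\to(0,1)$ is known, $F'>0$, and $F'$ and $F''$ are bounded and continuous.

Put $m(w)=E(X\mid W=w)$. If $G$ were known, the information for $\beta$ near zero, with $\alpha$ unknown, would be

$$I=\kappa(\alpha)\,Var\{m(W)\},\qquad \kappa=F'^2/\{F(1-F)\}; \tag{1.2}$$

see Tosteson and Tsiatis (1988). Estimates of the density of $X$ may converge only logarithmically (Carroll and Hall, 1988). Stefanski and Carroll (1991) nevertheless attained (1.2) with a score test based on an estimate of $m$. Their assumptions include a smooth density for $X$ and a symmetric error with finite variance and nonvanishing $\phi$.

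That result concerns slopes of order $n^{-1/2}$. An investigator who rejects $\beta=0$ also needs a confidence interval, and its validity cannot rest on the slope being barely detectable. Substituting $m(W)$ for $X$, as in regression calibration (Carroll and Stefanski, 1990), generally leaves an error of order $\beta^2$ in the regression function. This is no longer negligible once $\beta$ reaches $n^{-1/4}$. We ask for the largest range $|\beta|\le b_n$, with $b_n\to0$, on which (1.2) can be attained without knowing $G$.

The answers are as follows.

| Link | Every error law | Every error law with $\phi$ nowhere zero |
|---|---|---|
| logistic | $b_n=o(1/\log\log n)$ | $b_n=O(1/\log\log n)$ |
| probit | $b_n=o\{(\log n)^{-1/2}\}$ | $b_n=O\{(\log n)^{-1/2}\}$ |
| Cauchy | $b_n=o(1/\log n)$ | $b_n=O(1/\log n)$ |

Each entry is sufficient, and each is necessary for the conclusion to hold for all error laws in its column. The first column requires no density or moments for $Z$, and $G$ need not be identifiable. For the logistic link we also describe the transition exactly, for errors satisfying Condition E below. At slope $c/\log\log n$, the information lost is that carried by frequencies within $c/\pi$ of the set where $\phi$ vanishes.

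Earlier work at a fixed slope gives efficiency only under additional structure. Stefanski and Carroll (1987) use a sufficient statistic that is available for normal errors and canonical links. The estimators of Tsiatis and Ma (2004) are efficient when a working model for $G$ is correct. Huang and Wang (2001) obtain root-$n$ consistency in logistic regression using exponential moments of the error. Butucea and Taupin (2008) give upper bounds for weighted deconvolution estimators in nonlinear regression, and leave open whether root-$n$ estimators always exist. Evdokimov and Zeleneev (2025) use corrections of fixed order when the error variance shrinks. Yang and Wu (2026) study logistic regression near zero slope, but with a normal predictor and unknown variances. We know of no earlier determination of the range of slopes on which (1.2) is attainable.

Several of our tools are borrowed. Corrected scores are due to Stefanski (1989) and Nakamura (1990). Multiplying by a weight before deconvolving is the device of Huang and Wang (2001) and Butucea and Taupin (2008). The approximation of an efficient score by a growing family of functions follows Feuerverger and McDunnough (1981) and Newey (1990). Doubly exponential decay is the classical extreme for functions analytic in a strip; see Sugihara (1997). The lower bound begins with convex separation, as in Donoho and Liu (1991).

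## 2. CORRECTED SCORES

Let $\theta=(\alpha,\beta)^T$ range over $\Theta_n=\mathcal A\times[-b_n,b_n]$, where $\mathcal A$ is a compact interval and $0<b_n\to0$. The following condition is verified in Section 3 for the usual links.

**Condition L.** For each $\alpha\in\mathcal A$ there is a real function $H_\alpha$ with $H_\alpha(0)=1$ and

$$H_\alpha(u)=\int e^{i\omega u}h_\alpha(\omega)\,d\omega,\qquad H_\alpha(u)F(\alpha+u)=\int e^{i\omega u}k_\alpha(\omega)\,d\omega. \tag{2.1}$$

Here $|h_\alpha|+|k_\alpha|\le\bar h$, for a positive even function $\bar h$ with $\int(1+|\omega|)\bar h(\omega)\,d\omega<\infty$.

Define $\Omega_n$ by $\int_{|\omega|>\Omega_n}\bar h=n^{-1/2}/\log n$. For a frequency $t$ with $\phi(t)\ne0$, put

$$\psi_t(\theta)=\int_{-\Omega_n}^{\Omega_n}\frac{\phi(t)}{\phi(t+\beta\omega)}\,e^{i(t+\beta\omega)W}\{Yh_\alpha(\omega)-k_\alpha(\omega)\}\,d\omega. \tag{2.2}$$

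If $\phi(t)=0$, put $\psi_t(\theta)=e^{itW}\{Y-F(\alpha)\}$. Call $t$ *admissible* if $\phi(t)=0$ or

$$\limsup_{n\to\infty}\ \sup_{|\beta|\le b_n}\int_{-\Omega_n}^{\Omega_n}\frac{(1+|\omega|)\bar h(\omega)}{|\phi(t+\beta\omega)|}\,d\omega<\infty. \tag{2.3}$$

For admissible $t$, averaging over $Z$ gives

$$E\{\psi_t(\theta)\mid X,Y\}=\phi(t)e^{itX}H_\alpha(\beta X)\{Y-F(\alpha+\beta X)\}+o(n^{-1/2}), \tag{2.4}$$

uniformly in $X$, $Y$ and $\theta\in\Theta_n$. Thus $\psi_t$ has negligible bias for every $G$. As $\beta\to0$ it approaches $e^{itW}\{Y-F(\alpha)\}$, so combinations of the $\psi_t$ can imitate the efficient score.

For a symmetric set $T$, let $\Pi_T$ be the projection in $L^2(P_W)$ onto the closed span of $\{\cos tw,\sin tw:t\in T\}$. Write $m_0=m-E(X)$ and

$$I_T=\kappa(\alpha)\,E\{(\Pi_Tm_0)(W)\}^2. \tag{2.5}$$

By uniqueness of Fourier transforms, $I_{\mathbb R}=I$.

Now let $T$ consist of admissible frequencies and contain a neighborhood of zero, and let $t_1,t_2,\dots$ be dense in $T$. For an integer $K$, let $v(w)$ collect the real and imaginary parts of $e^{it_jw}$, $j\le K$. Form the vector $\psi(\theta)$ from the $\psi_{t_j}(\theta)$ in the same way. The function $\psi_0$, obtained with $t=0$, is real.

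We first estimate $m$ from the $W_i$ alone. Let $\hat\phi_W$ be their empirical characteristic function and let $\epsilon=n^{-1/4}$. Estimate $E(Xe^{itW})$ by

$$\hat\eta(t)=\frac{\phi(t)}{2i\epsilon}\left\{\frac{\hat\phi_W(t+\epsilon)}{\phi(t+\epsilon)}-\frac{\hat\phi_W(t-\epsilon)}{\phi(t-\epsilon)}\right\},$$

with $\hat\eta(t)=0$ if $\phi(t)=0$. Let $\hat g$ collect the real and imaginary parts of $\hat\eta(t_j)-\hat\eta(0)\hat\phi_W(t_j)$. Let $\hat\Sigma$ be the sample covariance matrix of $v(W)$, and put $\hat\xi=(\hat\Sigma+K^{-1}\mathrm{Id})^{-1}\hat g$. Then $\hat\xi^Tv$ is a ridge estimate of $\Pi_Tm$, up to a constant.

Let bars on $v$, $\psi$ and $\psi_0$ denote sample means. Choose $\tilde\theta$ to minimize $\bar\psi_0^2+|\bar\psi|^2$ over a maximal $n^{-1/2}$-separated subset of $\Theta_n$. The estimator and its variance estimate are

$$\hat\beta=\tilde\beta+\frac{\hat\xi^T\{\bar\psi(\tilde\theta)-\bar v\,\bar\psi_0(\tilde\theta)\}}{F'(\tilde\alpha)\,\hat\xi^T\hat g},\qquad \hat s^2=\frac{\hat\xi^T\hat\Sigma\hat\xi}{\kappa(\tilde\alpha)(\hat\xi^T\hat g)^2}. \tag{2.6}$$

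Undefined quantities may be assigned arbitrary values. For a signed measure $\nu$, write $\|\nu\|_*=\int(1+x^2)\,d|\nu|$. The theorems are proved in the appendix.

**THEOREM 1.** Assume Condition L, and let $T$ be a symmetric set of admissible frequencies containing a neighborhood of zero. Then $I_T>0$, and there is a sequence $K=K_n$, not depending on $G$, with the following property. If $\theta_n\in\Theta_n$, $\alpha_n\to\alpha$ and $\|G_n-G\|_*\to0$, then under $(\theta_n,G_n)$,

$$n^{1/2}(\hat\beta-\beta_n)/\hat s\Rightarrow N(0,1),\qquad \hat s^2\le I_T^{-1}+o_P(1),$$

where $I_T$ is evaluated at $(\alpha,G)$.

When this holds with $T=\mathbb R$ we call $\hat\beta$ *adaptive on* $|\beta|\le b_n$. The intervals $\hat\beta\pm1.96\,\hat s\,n^{-1/2}$ then have asymptotic level 95%, uniformly over this range.

For the converse, fix $\alpha$, $G$ and a positive sequence $\beta_n\to0$. For any estimator $\check\beta$ and any $x>0$, define

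$$\mathcal R(x)=\sup_{M<\infty}\ \liminf_{n\to\infty}\ \sup_{\theta',G'}P_{\theta',G'}\{n^{1/2}|\check\beta-\beta'|>x\}. \tag{2.7}$$

The inner supremum is over $|\theta'-(\alpha,\beta_n)^T|\le Mn^{-1/2}$ and $\|G'-G\|_*\le n^{-1/6}$. These shrinking neighborhoods are of the kind covered by Theorem 1.

**Condition E.** The error has a density $f$ with $f(z)(1+|z|)^\gamma$ bounded above and away from zero, for some $\gamma>5$. Moreover, for some $t_0>0$, $\phi(t)\neq0$ if and only if $|t|<t_0$.

An example is $f(z)\propto\{(z-\sin z)/z^3\}^3$. It has $\gamma=6$ and $t_0=3$, since $\phi$ is proportional to the threefold convolution of $(1-|t|)_+^2$. Rescaling gives any $t_0$. Under Condition E put

$$T(c)=\{t:|t|<t_0-c/\pi\}\cup\{t:|t|\ge t_0\}.$$

**THEOREM 2.** The following hold for every estimator and every $x>0$.

i) For any link and error law, $\mathcal R(x)\ge2\Phi(-xI^{1/2})$, even if $G$ is known.

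ii) Assume Condition E and the logistic link. If $\liminf\beta_n\log\log n\ge c$, where $0<c<\infty$ and $c\ne\pi t_0$, then $\mathcal R(x)\ge2\Phi(-xI_{T(c)}^{1/2})$. If $c>\pi t_0$, then $I_{T(c)}=0$ and $\mathcal R(x)=1$.

iii) Assume Condition E. There is a constant $C_*$, depending only on $\alpha$, such that $\mathcal R(x)=1$ for the probit link if $\liminf\beta_n(\log n)^{1/2}>C_*t_0$, and for the Cauchy link if $\liminf\beta_n\log n>C_*t_0$.

Part i) is the classical parametric bound. Parts ii) and iii) measure the cost of not knowing $G$.

## 3. APPLICATIONS

For the logistic link, let $q(\omega)$ be proportional to $\exp\{-\sinh(\pi\omega)/\omega\}$, with $\int q=1$, and let $Q(u)=\int e^{i\omega u}q(\omega)\,d\omega$. For real $\omega$, $|y|\le1/2$ and each $\lambda\in(0,\pi)$,

$$\mathrm{Re}\,\frac{\sinh\pi(\omega+iy)}{\omega+iy}=\int_0^\pi\cosh(s\omega)\cos(sy)\,ds\ge c_\lambda e^{\lambda|\omega|} \tag{3.1}$$

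with $c_\lambda>0$. Shifting the contour shows that $e^{\pm u/2}Q(u)=\int e^{i\omega u}q(\omega\pm i/2)\,d\omega$. With $\mu=F(\alpha)$, take

$$H_\alpha(u)=Q(u)\{(1-\mu)e^{-u/2}+\mu e^{u/2}\},\qquad\text{so that}\qquad H_\alpha(u)F(\alpha+u)=\mu e^{u/2}Q(u).$$

Condition L holds with $\bar h(\omega)=2|q(\omega+i/2)|$, and (3.1) gives

$$\limsup\Omega_n/\log\log n\le1/\pi. \tag{3.2}$$

For the other links take $H_\alpha(u)=e^{-u^2/2}$. Suppose $F$ is analytic and bounded on the closed strip $|\mathrm{Im}\,u|\le R$. A contour shift gives $\bar h(\omega)=Ce^{-R|\omega|}$, so $\Omega_n\sim(\log n)/(2R)$. This covers the complementary log-log link with $R=\pi/2$, and the Cauchy link $F(u)=1/2+\pi^{-1}\arctan u$ with any $R<1$. For the probit link, $|\Phi(x+iy)|\le1+|y|e^{y^2/2}$. Shifting the contour by $|\omega|/2$ gives $\bar h(\omega)=Ce^{-\omega^2/5}$, so $\Omega_n=O\{(\log n)^{1/2}\}$.

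Let $w_n=\log\log n$ for the logistic link and $w_n=(\log n)^{1/2}$ for the probit link. For any other link that is analytic and bounded on a strip, let $w_n=\log n$.

**COROLLARY 1.** The estimator (2.6) is adaptive on $|\beta|\le b_n$ in each of the following cases:

i) the error law is arbitrary and $b_nw_n\to0$;

ii) $\phi$ has no real zero and $b_nw_n$ is bounded;

iii) the link is logistic, $|\phi(t)|\ge\exp(-Ce^{C|t|})$ for some $C$, and $b_n\to0$ at any rate;

iv) the error is $N(0,\sigma^2)$, $F$ is analytic and bounded on $|\mathrm{Im}\,u|\le R$, and $\limsup\sigma b_n(\log n)^{1/2}<2R$.

Case iii) includes every infinitely divisible error law, and in particular the normal, Laplace, Student and stable laws.

**COROLLARY 2.** Assume Condition E and the logistic link, and let $\beta_n\log\log n\to c\in(0,\pi t_0)$. The minimum of $\mathcal R(x)$ over all estimators is $2\Phi(-xI_{T(c)}^{1/2})<1$. One estimator of the form (2.6) attains it for all $x$, all $G$ and all $\alpha$ interior to $\mathcal A$.

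Together with Theorem 2(ii), this locates the boundary of root-$n$ estimation at

$$\beta=\pi t_0/\log\log n.$$

**COROLLARY 3.** Let the link be logistic, probit or Cauchy. Fix $G$ and an interior point of $\mathcal A$. If $\limsup b_nw_n>0$, there is a symmetric error density with finite variance such that, for every estimator and every $x$,

$$\limsup_{n\to\infty}\ \sup\big\{P_{\theta,G'}(n^{1/2}|\check\beta-\beta|>x):\ \theta\in\Theta_n,\ \|G'-G\|_*\le n^{-1/6}\big\}=1.$$

If $\limsup b_nw_n=\infty$, the density can be chosen so that $\phi>0$ everywhere.

## 4. CONCLUSION

The bound attained by the efficient score test remains attainable far outside its $n^{-1/2}$ neighborhood. In logistic regression this is so for all slopes of smaller order than $1/\log\log n$, whatever the known error law, and that range is the best possible.

The results concern a binary response, a scalar predictor and slopes tending to zero. We do not settle efficiency at a fixed nonzero slope, or the boundary case $c=\pi t_0$. The counterexamples use very smooth error densities, and we do not claim that Corollary 1(iv) is sharp. The sequence $K_n$ is obtained by a diagonal argument, so its choice in finite samples needs separate study.

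## APPENDIX

Write $L=\log n$, and let $\mathbb G_n$ denote $n^{1/2}$ times a centered sample mean. The letters $C$ and $\delta$ denote positive constants that do not depend on $n$ and may change between occurrences. Define

$$g=Cov\{v(W),X\},\qquad \Sigma=Var\{v(W)\},\qquad \xi=(\Sigma+K^{-1}\mathrm{Id})^{-1}g,$$

$$J_K(G)=\xi^Tg=\max_{\zeta}\{2\zeta^Tg-\zeta^T\Sigma\zeta-|\zeta|^2/K\},\qquad s_K^2=\frac{\xi^T\Sigma\xi}{\kappa(\alpha)J_K^2}.$$

Since $\xi^T\Sigma\xi\le J_K$, we have $s_K^2\le1/\{\kappa(\alpha)J_K\}$. Let $\mathcal G_K=\{G:E(X^2)\le K,\ J_K(G)\ge1/K\}$.

**Lemma A.1.** Fix $K$. Under the assumptions of Theorem 1, $n^{1/2}(\hat\beta-\beta)/\hat s\Rightarrow N(0,1)$ and $\hat s^2-s_K^2\to0$ in probability, uniformly over $\theta\in\Theta_n$ and $G\in\mathcal G_K$.

**Proof of Lemma A.1.** All bounds below are uniform over these sets. Put $\Psi=(\psi_0,\psi^T)^T$ and $V=(1,v^T)^T$. By (2.3), $|\Psi(\theta')|\le C$ for $\theta'\in\Theta_n$ and large $n$.

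We first show that

$$\sup_{\theta'\in\Theta_n}E\big|\Psi(\theta')-V(W)\{Y-F(\alpha')\}\big|^2\to0. \tag{A.1}$$

In (2.2), the range $|\omega|>b_n^{-1/2}$ contributes $O(b_n^{1/2})$, by (2.3). On the remaining range, $\phi(t)/\phi(t+\beta'\omega)\to1$ uniformly and $|e^{i\beta'\omega W}-1|\le\min(2,b_n^{1/2}|W|)$. The laws of $W$ are tight, and $\int(Yh_{\alpha'}-k_{\alpha'})=Y-F(\alpha')$. This proves (A.1).

Let $\Delta=\theta-\theta'$. By (2.4),

$$E_\theta\Psi(\theta')=E\big[V(W)H_{\alpha'}(\beta'X)\{F(\alpha+\beta X)-F(\alpha'+\beta'X)\}\big]+o(n^{-1/2}).$$

Both $H_{\alpha'}$ and $F'$ are bounded and Lipschitz, and $E(X^2)\le K$. Hence

$$E_\theta\Psi(\theta')=\tilde F'\,E\{V(W)(1,X)\}\Delta+O(b_n|\Delta|)+o(n^{-1/2}), \tag{A.2}$$

where $\tilde F'=\int_0^1F'\{\alpha'+s(\alpha-\alpha')\}\,ds\ge\min_{\mathcal A}F'$.

The first coordinate of $E\{V(W)(1,X)\}\Delta$ is $\Delta_1+\Delta_2E(X)$. Subtracting this coordinate times $Ev(W)$ from the others leaves $\Delta_2g$. Also $|g|^2\ge J_K/K\ge K^{-2}$. It follows that, for large $n$, $|E_\theta\Psi(\theta')|\ge2\delta|\Delta|$ whenever $|\Delta|\ge n^{-1/2}$.

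For such $\theta'$, Hoeffding's inequality gives

$$P\{|\bar\Psi(\theta')|\le\delta|\Delta|\}\le C\exp(-n|\Delta|^2/C).$$

The sum of these bounds over grid points with $|\Delta|\ge Mn^{-1/2}$ tends to zero as $M\to\infty$, uniformly in $n$. At the grid point nearest to $\theta$, $\bar\Psi=O_P(n^{-1/2})$. Therefore $\tilde\theta-\theta=O_P(n^{-1/2})$.

Only boundedly many grid points lie within $Mn^{-1/2}$ of $\theta$. Applying (A.1) and (A.2) at each of them yields

$$n^{1/2}\bar\Psi(\tilde\theta)=\mathbb G_n[V(W)\{Y-F(\alpha)\}]+F'(\alpha)E\{V(W)(1,X)\}\,n^{1/2}(\theta-\tilde\theta)+o_P(1).$$

Next, $E\hat\eta(t)=\phi(t)E\{e^{itX}\sin(\epsilon X)/\epsilon\}$. Thus $\hat\eta(t)$ has bias at most $\epsilon K$ and variance $O(n^{-1/2})$. Consequently $\hat g$, $\hat\Sigma$ and $\hat\xi$ are uniformly consistent. With $a=\xi^T\{v-Ev(W)\}$, (2.6) now gives

$$n^{1/2}(\hat\beta-\beta)=\{F'(\alpha)J_K\}^{-1}\,\mathbb G_n[a(W)\{Y-F(\alpha)\}]+o_P(1).$$

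The summands are bounded, with variance $F(\alpha)\{1-F(\alpha)\}\xi^T\Sigma\xi+O(b_n)$. By the Cauchy-Schwarz inequality, $\xi^T\Sigma\xi\ge J_K^2/Var(X)\ge K^{-3}$. The Berry-Esseen theorem and consistency of the factors in $\hat s^2$ finish the proof. ••

**Proof of Theorem 1.** As $t\to0$,

$$E\{m_0(W)e^{itW}\}=\phi(t)E[\{X-E(X)\}e^{itX}]=it\,Var(X)+o(t).$$

Hence $I_T>0$.

Let $\epsilon_n(K)$ be the supremum over $\Theta_n\times\mathcal G_K$ of the sum of $P(|\hat s^2-s_K^2|>1/K)$ and the Kolmogorov distance of the studentized estimator from $N(0,1)$. Lemma A.1 shows that $\epsilon_n(K)\to0$ for each $K$. Choose $K_n\to\infty$ so slowly that $\epsilon_n(K_n)\to0$. This choice does not involve $G$.

Let $a$ be a fixed finite combination of the $\cos t_jw$ and $\sin t_jw$. Since $\|G_n-G\|_*\to0$,

$$\liminf J_{K_n}(G_n)\ge2\,Cov_G\{X,a(W)\}-Var_G\{a(W)\}.$$

The range of $\Pi_T$ contains the constants, so the supremum of the right side over $a$ is $I_T/\kappa(\alpha)$. Thus $G_n\in\mathcal G_{K_n}$ eventually, and $\limsup s_{K_n}^2\le1/I_T$. ••

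Two lemmas are needed for Theorem 2. They use the following consequence of the two-constants theorem (Ransford, 1995, Section 4.3). There is an absolute constant $\omega_0\in(0,1)$ such that, if $U$ is analytic with $|U|\le M_1$ on $|z|\le2\ell$, and $|U|\le M_0\le M_1$ on $[-\ell,\ell]$, then

$$|U(z)|\le M_0^{\omega_0}M_1^{1-\omega_0}\qquad(|z|\le\ell). \tag{A.3}$$

The same inequality, with another exponent, propagates smallness along any fixed finite chain of overlapping discs.

**Lemma A.2.** Assume the conditions of Theorem 2(ii) or (iii). For $y=0,1$, let the real functions $a_{y,n}$ be bounded in $L^2(f)$, and put

$$A_{y,n}(x)=\int a_{y,n}(w)f(w-x)\,dw,\quad D_n=A_{1,n}-A_{0,n},\quad B_n(x)=A_{0,n}(x)+F(\alpha+\beta_nx)D_n(x).$$

Suppose that along a subsequence $|B_n|\le Cn^{-1/4}$ on $[-L^2,L^2]$ and $D_n\to D$ pointwise on $\mathbb R$. In case (ii) with $c<\pi t_0$, the Fourier transform of $D$ is supported in $\{|t|\le t_0-c/\pi\}$. In the other cases $D=0$.

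**Proof of Lemma A.2.** Condition E gives $f(w-x)\le C(1+|x|)^\gamma f(w)$. By the Cauchy-Schwarz inequality,

$$\int|a(w)|f(w-x)\,dw\le C\|a\|_{L^2(f)}(1+|x|)^{\gamma/2}. \tag{A.4}$$

Fix an integer $N\ge\gamma/2$. If $a$ has compact support, then $A(x)=\int a(w)f(w-x)\,dw$ extends to an entire function that is $O(e^{t_0|\mathrm{Im}\,z|})$. Apply the maximum principle to $A(z)e^{it_0z}(z+i)^{-N}$ in the upper half-plane, and use symmetry in the lower. This gives

$$|A(z)|\le C\|a\|_{L^2(f)}(1+|z|)^Ne^{t_0|\mathrm{Im}\,z|}. \tag{A.5}$$

By approximation the same holds for all $a\in L^2(f)$. Vitali's theorem then shows that $D_n\to D$ locally uniformly in the plane.

*Logistic link.* Put $\ell=L/\log L$. The function

$$(1+e^{\alpha+\beta_nz})B_n(z)=e^{\alpha+\beta_nz}A_{1,n}(z)+A_{0,n}(z)$$

is entire. Its modulus is at most $n^{-1/4+o(1)}$ on $[-\ell,\ell]$ and at most $n^{o(1)}$ on $|z|\le2\ell$. By (A.3) it is at most $n^{-\delta}$ on $|z|\le\ell$.

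At the poles of the link,

$$z_j=-\alpha/\beta_n+iy_j,\qquad y_j=\pi(2j-1)/\beta_n,$$

this function equals $-D_n(z_j)$. Hence $|D_n(z_j)|\le n^{-\delta}$ for $1\le j\le J=\lfloor\beta_n\ell/7\rfloor$ and large $n$. Note that $J=o(L)$ and $\log J\sim\log L$.

Put

$$U(z)=D_n(z)e^{it_0z}(z+i)^{-N},\qquad \mathcal P(z)=\prod_{j\le J}\frac{z-z_j}{z-\bar z_j}.$$

In the upper half-plane $|U|\le C$, and $|U(z_j)|\le n^{-\delta}$. Also

$$\frac1{|\mathcal P'(z_j)|}=2y_j\prod_{k\ne j}\frac{j+k-1}{|j-k|}\le\frac{2\ell\,(2J)^{J-1}}{(j-1)!\,(J-j)!}\le2\ell(4e)^J=n^{o(1)}.$$

Therefore $\sum_jU(z_j)/\{\mathcal P'(z_j)(z-z_j)\}$ tends to zero, uniformly on the real line and at each fixed complex $z$. Subtracting this sum from $U/\mathcal P$ leaves a bounded analytic function in the upper half-plane. Since $|\mathcal P|=1$ on the real line, the maximum principle gives

$$|U(z)|\le\{C+o(1)\}|\mathcal P(z)|$$

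for each fixed $z$, with $C$ independent of $z$.

Let $y=\mathrm{Im}\,z>0$. Then $|z-\bar z_j|\le y_j(1+C_z/j)$ for a constant $C_z$, and

$$\log|\mathcal P(z)|=\frac12\sum_{j\le J}\log\Big(1-\frac{4yy_j}{|z-\bar z_j|^2}\Big)\le-y\sum_{j\le J}\frac2{y_j}+O(\beta_n)\le-\frac{cy}\pi+o(1).$$

The last step uses $\sum_{j\le J}2/y_j=(\beta_n/\pi)\{\log J+O(1)\}$. Passing to the limit, and recalling that $D$ is real on $\mathbb R$, we obtain

$$|D(z)|\le C(1+|z|)^Ne^{(t_0-c/\pi)|\mathrm{Im}\,z|}.$$

If $c<\pi t_0$, the Paley-Wiener-Schwartz theorem gives the assertion. If $c>\pi t_0$, then $D$ is a polynomial that tends to zero along the imaginary axis, so $D=0$.

*Probit link.* Fix $\rho>0$ with $5\rho^2<\omega_0/4$, take $C_*>120/\rho$, and put $\ell=\rho L^{1/2}/\beta_n$. For large $n$, $t_0\ell\le\rho L/C_*$. On $|z|\le2\ell$,

$$\log|B_n|\le2\rho^2L+2t_0\ell+O(\log L)\le5\rho^2L.$$

By (A.3), $|B_n|\le1$ on $|z|\le\ell$. Applying (A.5) to $A_{0,n}$ and to $D_n$ shows that on this disc

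$$\log|D_n(z)|\le t_0\ell+O(\log L)-\log^+|\Phi(\alpha+\beta_nz)|.$$

Fix a real $x$ and consider the circle $z=x+(\ell/2)e^{i\vartheta}$. Recall that $1-\Phi(u)\sim e^{-u^2/2}/\{(2\pi)^{1/2}u\}$ on closed subsectors of $|\arg u|<3\pi/4$. Hence $\log|\Phi(\alpha+\beta_nz)|\ge\rho^2L/20$ for $\pi/3\le\vartheta\le2\pi/3$ and large $n$. By subharmonicity,

$$\log|D_n(x)|\le\rho L/C_*-\rho^2L/120+O(\log L)\to-\infty.$$

*Cauchy link.* Use the variable $u=\alpha+\beta_nz$. Fix a finite chain of discs that avoids $\pm i$, starts and ends at $\alpha$, and winds once around $i$ but not around $-i$. Continuation along the chain changes $F$ by $\pm1$, and so changes $B_n$ to $B_n\pm D_n$.

By (A.5), every branch encountered is bounded by $n^{C_1/C_*+o(1)}$, where $C_1$ depends only on the chain. Initially $|B_n|\le Cn^{-1/4}$ for real $u$ near $\alpha$. Propagating this bound along the chain gives

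$$|B_n\pm D_n|\le n^{-\omega_1/4+C_1/C_*+o(1)}$$

near $u=\alpha$, where $\omega_1>0$ depends only on the chain. If $C_*>4C_1/\omega_1$, then $D_n(x)\to0$ for every real $x$. ••

Let $T=T(c)$ in case (ii) of Theorem 2, and $T=\{|t|\ge t_0\}$ in case (iii). Put $r=m_0-\Pi_Tm_0$. Write $F_1=F$, $F_0=1-F$ and $\mu=F(\alpha)$, and define

$$\chi(y)=\frac{F'(\alpha)(y-\mu)}{\mu(1-\mu)},\qquad p=f*G,\qquad p_0(y,w)=F_y(\alpha)p(w).$$

Then $\chi(y)F_y(\alpha)=(2y-1)F'(\alpha)$. For a finite signed measure $\nu$, put

$$\mathcal L_n\nu(y,w)=\int F_y(\alpha+\beta_nx)f(w-x)\,d\nu(x),$$

and let $\tilde p_n=\mathcal L_nG$. Below, $L^2$ refers to counting measure in $y$ and Lebesgue measure in $w$.

**Lemma A.3.** Under the conditions of Theorem 2(ii) or (iii), there are signed measures $\nu_n$ on $[-L^2,L^2]$, with total mass zero and total variation at most $n^{1/4}$, such that

$$\tilde p_n^{-1/2}\mathcal L_n\nu_n\to-\chi\,r\,p_0^{1/2}\quad\text{in }L^2.$$

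**Proof of Lemma A.3.** Restricting $G$ to a bounded interval of positive mass shows that $\tilde p_n(y,w)\ge\delta f(w)$. Also $\tilde p_n\to p_0$ pointwise. Let $\tau=-\chi rp_0^{1/2}$, and let $\mathcal C_n$ be the set of functions $\tilde p_n^{-1/2}\mathcal L_n\nu$ with $\nu$ as in the lemma. This set is convex and symmetric.

If the lemma fails, then along a subsequence there are unit vectors $u_n\in L^2$ with

$$\langle u_n,\tau\rangle\ge\delta+\sup_{\sigma\in\mathcal C_n}\langle u_n,\sigma\rangle. \tag{A.6}$$

We may assume that $u_n\to u$ weakly, so that $\langle u,\tau\rangle\ge\delta$.

The functions $a_{y,n}=(u_n\tilde p_n^{-1/2})(y,\cdot)$ are bounded in $L^2(f)$. In the notation of Lemma A.2,

$$\langle u_n,\tilde p_n^{-1/2}\mathcal L_n\nu\rangle=\int B_n\,d\nu.$$

Taking $\nu$ proportional to the difference of two point masses in (A.6) gives $|B_n(x)-B_n(0)|\le Cn^{-1/4}$ on $[-L^2,L^2]$. Subtract the bounded constant $B_n(0)$ from both $a_{y,n}$; this leaves $D_n$ unchanged.

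By dominated convergence, $f(\cdot-x)\tilde p_n^{-1/2}\to f(\cdot-x)p_0^{-1/2}$ in $L^2$. Hence

$$D_n(x)\to D(x)=\int a(w)f(w-x)\,dw,\qquad a=(up_0^{-1/2})(1,\cdot)-(up_0^{-1/2})(0,\cdot)\in L^2(p).$$

Let $S$ be the complement of the closure of $T$. It is symmetric and consists of one or two bounded open intervals, on which $\phi\ne0$. By Lemma A.2, the Fourier transform of $D$ vanishes on $S$. Since $\langle u,\tau\rangle=-F'(\alpha)\int arp$, we reach a contradiction if we show that $\int arp=0$.

The function $rp$ lies in $L^2(1/p)\subset L^1$. By the definition of $r$, its Fourier transform is supported in the closure of $S$. We claim that it is a limit in $L^2(1/p)$ of functions with Fourier transform in $C_c^\infty(S)$.

Because $p(w+s)\le C(1+|s|)^\gamma p(w)$, convolution with a Schwartz function is bounded on $L^2(1/p)$. A smooth partition of unity therefore splits $rp$ into finitely many pieces in $L^2(1/p)$, each with a spectrum that a small shift in one direction moves into $S$. Multiply each piece by the corresponding $e^{\pm i\epsilon w}$. Then multiply by $\varsigma(\epsilon'w)$, where $\varsigma(0)=1$, $\hat\varsigma\in C_c^\infty$, and $\epsilon'$ is small relative to $\epsilon$. The result has Fourier transform in $C_c^\infty(S)$, and dominated convergence proves the claim.

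It remains to show that $\int a\varphi=0$ when $\hat\varphi\in C_c^\infty(S)$. Let $k$ be the largest integer below $\gamma-1$. Then $\phi\in C^k$, and $k>(\gamma+1)/2$ because $\gamma>5$. Write $\varphi=f*h$ with $\hat h=\hat\varphi/\phi\in C_c^k(S)$. Plancherel's theorem and the Cauchy-Schwarz inequality give $\int|h|(1+|x|)^{\gamma/2}<\infty$. By (A.4) and Fubini's theorem, $\int a\varphi=\int Dh$.

Finally, $h=h*\varsigma_1$ for a Schwartz function $\varsigma_1$ with spectrum in $S$, and $D*\varsigma_1(-\,\cdot)=0$. Thus $\int Dh=0$. ••

**Proof of Theorem 2.** Consider first (ii) and (iii). Take $\nu_n$ from Lemma A.3, and let $\bar\nu_n$ be $|\nu_n|$ normalized to have mass one, or the point mass at zero if $\nu_n=0$. With $\epsilon_n=n^{-1/5}$ and $s$ real, define

$$\theta_{n,s}=\big(\alpha-sn^{-1/2}E_GX,\ \beta_n+sn^{-1/2}\big)^T,\qquad G_{n,s}=(1-\epsilon_n)G+\epsilon_n\bar\nu_n+sn^{-1/2}\nu_n.$$

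For fixed $s$ and large $n$, $G_{n,s}$ is a probability measure, $G_{n,s}\le2G_{n,0}$, and $\|G_{n,s}-G\|_*\le n^{-1/6}$. The corresponding densities $p_{n,s}$ of $(Y,W)$ are positive and converge to $p_0$, pointwise and in $L^1$.

Let $F_y^s(x)$ be the probability of response $y$ at $X=x$ under $\theta_{n,s}$. Then

$$n^{1/2}(p_{n,s}-p_{n,0})=s\mathcal L_n\nu_n+\Gamma_n,\qquad \Gamma_n=n^{1/2}\int\{F^s_y(x)-F^0_y(x)\}f(w-x)\,dG_{n,s}(x).$$

Divide by $d_n=p_{n,s}^{1/2}+p_{n,0}^{1/2}$. The ratio $\tilde p_n^{1/2}/d_n$ is bounded and tends pointwise to $1/2$. By Lemma A.3, $\mathcal L_n\nu_n/d_n\to-\chi rp_0^{1/2}/2$ in $L^2$.

Next, $\Gamma_n\to s\chi m_0p_0$ pointwise. The functions $F_y^{1/2}$ are Lipschitz, because $F_y\ge0$ has a bounded second derivative. The Cauchy-Schwarz inequality and $G_{n,s}\le2G_{n,0}$ therefore give

$$\Gamma_n^2/d_n^2\le Cs^2\int(x-E_GX)^2f(w-x)\,dG_{n,s}(x).$$

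The right side converges in $L^1$, so $\Gamma_n/d_n\to s\chi m_0p_0^{1/2}/2$ in $L^2$. Combining the two limits,

$$2n^{1/2}\big(p_{n,s}^{1/2}-p_{n,0}^{1/2}\big)\to s\,\chi\,(\Pi_Tm_0)\,p_0^{1/2}\quad\text{in }L^2. \tag{A.7}$$

The squared norm of the limit is $s^2I_T$.

Put $\zeta_{n,s}=2n^{1/2}\{(p_{n,s}/p_{n,0})^{1/2}-1\}$. Under $p_{n,0}$, (A.7) shows that $\zeta_{n,s}^2$ is uniformly integrable, that $E\zeta_{n,s}^2\to s^2I_T$, and that $E(\zeta_{n,s}-s\zeta_{n,1})^2\to0$. Also $n^{1/2}E\zeta_{n,s}=-E\zeta_{n,s}^2/4$. Expanding the logarithm gives

$$\sum_{i=1}^n\log\frac{p_{n,s}}{p_{n,0}}(Y_i,W_i)=s\,\mathbb G_n\zeta_{n,1}-\frac{s^2I_T}2+o_P(1),\qquad \mathbb G_n\zeta_{n,1}\Rightarrow N(0,I_T).$$

Suppose $I_T>0$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) applies to this sequence of experiments. It states that the supremum over finite sets of $s$ of the lower limit of the maximum risk is at least the risk of a $N(0,1/I_T)$ error. For the loss $1\{|\cdot|>x\}$ this is $2\Phi(-xI_T^{1/2})$.

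If $T=\{|t|\ge t_0\}$, then $E\{m_0(W)e^{itW}\}=0$ for $t\in T$, so $I_T=0$. The laws of the sample for different $s$ then merge in total variation. The events $\{n^{1/2}|\check\beta-\beta_{n,s}|\le x\}$ for $s=3x,6x,\dots,3kx$ are disjoint. One of them therefore has probability at most $1/k+o(1)$ under its own parameter. Since $k$ is arbitrary, $\mathcal R(x)=1$.

For (i), take $G_{n,s}=G$ and use densities relative to counting measure times $P_W$. Then $p_{n,s}(y,w)=E\{F_y^s(X)\mid W=w\}$. The argument for $\Gamma_n$, with conditional expectations in place of the integrals, gives (A.7) with $T=\mathbb R$. The rest is unchanged. ••

**Proof of Corollaries 1 and 2.** Suppose $\limsup b_n\Omega_n\le d<\infty$ and $\phi$ has no zero in $[t-d,t+d]$. By continuity $|\phi|$ is bounded below on a slightly larger interval, so $t$ is admissible. Zeros of $\phi$ are admissible by definition. Hence every frequency is admissible in cases i) and ii) of Corollary 1.

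In case iii), $1/|\phi(t+\beta\omega)|\le\exp(C_te^{|\omega|/2})$ for large $n$, and (3.1) with $\lambda=1$ gives (2.3). In case iv), for $|\omega|\le\Omega_n$,

$$\bar h(\omega)/|\phi(t+\beta\omega)|\le C_t\exp\{(\sigma^2|t|b_n+\sigma^2b_n^2\Omega_n/2-R)|\omega|\}.$$

The coefficient of $|\omega|$ has a negative upper limit, which again gives (2.3). Theorem 1 now yields Corollary 1.

For Corollary 2 take $b_n=\beta_n+n^{-1/4}$. By (3.2), every frequency in $T(c)$ is admissible. Theorem 1 applies along every sequence in the neighborhoods defining (2.7), so $\mathcal R(x)\le2\Phi(-xI_{T(c)}^{1/2})<1$. Theorem 2(ii) gives the reverse inequality. ••

**Proof of Corollary 3.** Let $\alpha$ be the chosen interior point, and set $C_*=\pi$ for the logistic link. Let $f_t$ be the example following Condition E, rescaled to have $t_0=t$.

Choose $\delta$ such that $b_nw_n\ge\delta$ along a subsequence, and put $\beta_n=\max(b_n,\delta/w_n)/2$. Along that subsequence the parameters in (2.7) eventually lie in $\Theta_n$. Theorem 2, with error density $f_t$ and $t<\delta/(2C_*)$, proves the first assertion.

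If $\limsup b_nw_n=\infty$, the same argument applies to every density satisfying Condition E. We construct the error law recursively, starting from $f^{(1)}=f_1$. Given $f^{(k)}$, choose $n_k>n_{k-1}$ so that, at sample size $n_k$ and under this error density, the minimax probability of $\{n^{1/2}|\check\beta-\beta|>k\}$ is at least $1-1/k$. Then put

$$f^{(k+1)}=(1-\delta_k)f^{(k)}+\delta_kf_{k+1},\qquad \delta_k=2^{-k}/n_k.$$

Each $f^{(k)}$ satisfies Condition E with $t_0=k$. The limit in $L^1$ is a mixture giving positive weight to every $f_k$. It is therefore symmetric, has finite variance, and has an everywhere positive characteristic function. Replacing $f^{(k)}$ by this limit changes the law of a sample of size $n_k$ by at most $2^{1-k}$ in total variation, whatever $\theta$ and $G'$ may be. The second assertion follows. ••
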